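# Oracle chi-square tests for functional covariates without a minimal signal condition: a sharp $k^{3/2}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions on many functional predictors are often analysed by selecting the active curves and then testing as if they had been known. For the generalized functional linear model, Jin and Jiang (2024) obtain in this way a chi-square limit with a growing number $K$ of degrees of freedom and with the oracle noncentrality. Their argument needs every nonzero nuisance effect to be large. We allow $k$ of these effects to be arbitrarily small, construct a statistic whose chi-square limit holds uniformly, and determine when the oracle noncentrality survives. When $K$ grows as a power of the sample size, the answer is governed by
$$D_n=k^{3/2}\sqrt{\log(ek)}+k^2\log(ek)/\sqrt K .$$
The oracle limit is attained whenever the squared partial canonical correlations between the tested curves and each other curve are $o(1/D_n)$. This order is sharp, including the logarithms. For a single constraint and any well-conditioned separable design, oracle power is attainable if and only if no $D_n$ curves explain a nonvanishing fraction of the information.

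## 1 Introduction

Tests for a single functional predictor are well understood (Hilgert et al., 2013; Shang and Cheng, 2015). With many functional predictors, two approaches are available. The first builds a score that is insensitive to the nuisance curves. Xue and Yao (2021) do this for the linear model and Xue and Zhang (2026) for the generalized linear model, with uniform control of the level. Decorrelating against every other curve, however, discards information.

The second approach selects the active curves and adjusts only for those. Extending the partial penalization of Shi et al. (2019), Jin and Jiang (2024) study a Wald statistic for the hypothesis $\mathbf C\beta_{\mathcal M}(s)=t(s)$. Their main result, Theorem 3, gives a noncentral chi-square limit with $K=rN$ degrees of freedom, where $r$ is the number of constraints and $N$ is the spline dimension. Its noncentrality is that of an oracle who knows the active curves. The proof goes through their Theorem 2, whose proof uses a lower bound on every active nuisance coefficient. Recent selection results also assume sufficient signal strength (Wu et al., 2026), and oracle limits derived from selection are generally not uniform without it (Leeb and Pötscher, 2008).

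We ask how much of this conclusion remains when $k$ nuisance effects may be too weak to select. Our contributions are threefold.

First, we construct a statistic whose chi-square limit is uniform over such models. It accommodates compact covariance operators and the logistic link, and it needs no sparsity of the inverse information matrix.

Second, we show that the statistic has the oracle noncentrality when the squared partial canonical correlations are $o(1/D_n)$. The case $k=0$ recovers the limit law of Jin and Jiang.

Third, we prove matching lower bounds. For one constraint and a separable design, our test adjusts for at most $D_n$ additional curves, up to an arbitrarily slowly growing factor. No test can guarantee more power than is left after adjusting for any given $o(D_n)$ additional curves.

The closest earlier results concern either one degree of freedom or estimation. Van de Geer (2019) shows that a debiased estimate of one coefficient can have smaller variance than full decorrelation gives. For a scalar linear functional of a $k$-sparse vector, the critical number of coordinates is about $k^2$ (Collier et al., 2017; Xie and Huang, 2026). With many degrees of freedom this number is no longer the right one, and the exponent falls to $3/2$. Collier and Dalalyan (2019) estimate the sum of a $k$-sparse family of $K$-vectors by a subset search, with risk $k^2+kK$ up to logarithms. We borrow the idea of searching over subsets. Using their estimation rate would replace $k^{3/2}$ by $k\sqrt K$, a loss that a test can avoid by subtracting the noise energy.

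Our lower bound is related to sparse principal component detection (Berthet and Rigollet, 2013; Cai et al., 2015). The procedure also uses the double selection idea of Belloni et al. (2014) and a variant of the debiasing program of Javanmard and Montanari (2014).

Section 2 describes the model and the test, Section 3 states the theorems, and Section 4 gives an example. Section 5 discusses limitations. The proofs are in the appendices.

**Notations:** For a random variable, $\|f\|=(Ef^2)^{1/2}$, and $\|f\|_{\psi_2}$ is the sub-Gaussian norm. Estimated coefficients are held fixed when these norms are computed. We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_I$ for the average over a subsample $I$. A set used as a subscript selects the corresponding blocks. The distribution function of $\chi^2(K,\Lambda)$ is $F_{K,\Lambda}$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

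## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

We observe $n$ independent copies of $(Y,Z,X)$, where $Z\in\mathbb R^q$ and $X=(X_1,\dots,X_d)^T$ consists of curves on $[0,1]$ with $E\int X_j^2<\infty$. Given the covariates, $Y$ has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where
$$\eta=\alpha_0^TZ+\int_0^1\beta(s)^TX(s)\,ds .$$
Let $\mathcal M\subseteq\{1,\dots,d\}$ have $m$ elements, let $\mathbf C$ be an $r\times m$ matrix of rank $r$, and put $h=\mathbf C\beta_{\mathcal M}-t$ for a given function $t$. We test $\mathbf H_0:h=0$.

Put $U=(\mathbf C\mathbf C^T)^{-1}\mathbf CX_{\mathcal M}$ and $f_h=\int h^TU$. Let the columns of $\mathbf C_\perp$ be an orthonormal basis of $\ker\mathbf C$. Take bases $B$ and $B_0$, for example B-splines, of sizes $N$ and $N_0$. With $K=rN$, define
$$x=\int U\otimes B\in\mathbb R^K,\qquad w_0=\Big(Z,\int\mathbf C_\perp^TX_{\mathcal M}\otimes B_0\Big),\qquad w_j=\int X_jB_0\quad(j\in\mathcal M^c).$$
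Each of these vectors is assumed to have a nonsingular second-moment matrix, whose eigenvalues may be arbitrarily small. The vector $w$ stacks $w_0$ and all the $w_j$.

Let $\mathcal H$ be the space of all variables $a^TZ+\int b^TX$ with $b$ square integrable. Let $\mathcal H_x,\mathcal H_0,\mathcal H_j$ be the spans of the coordinates of $x,w_0,w_j$. For $\mathcal A\subseteq\mathcal M^c$, put $\mathcal H_{\mathcal A}=\mathcal H_0+\sum_{j\in\mathcal A}\mathcal H_j$. We represent a parameter point as
$$\eta=\int t^TU+f_h+f_0+\sum_{j\in\mathcal M^c}f_j+f_{\rm a},\qquad f_j=\gamma_j^Tw_j,\tag{1}$$
where $f_{\rm a}\in\mathcal H$ is the approximation error. Let $\mathcal S=\{j\in\mathcal M^c:f_j\ne0\}$. For a threshold $b_n\in(0,\infty]$, the effects in $\mathcal S_1=\{j\in\mathcal S:\|f_j\|\ge b_n\}$ are called *strong*, and those in $\mathcal S\setminus\mathcal S_1$ are called *weak*.

Put $\omega=\psi''(\eta)$ and $\langle f,g\rangle_\omega=E\omega fg$. Projections $\Pi$ and distances in $\mathcal H$ refer to this inner product. Let $\mathcal V_{\mathcal A}$ be the orthogonal complement of $\mathcal H_{\mathcal A}$ in $\mathcal H_x+\mathcal H_{\mathcal A}$. The noncentrality after adjusting for $\mathcal A$ is
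$$\Lambda_{\mathcal A}(h)=n\|\Pi_{\mathcal V_{\mathcal A}}f_h\|_\omega^2 .$$
If $h$ lies in the span of $B$, this equals $n\,{\rm dist}^2(f_h,\mathcal H_{\mathcal A})$ and decreases as $\mathcal A$ grows. The oracle noncentrality is $\Lambda_{\mathcal S}(h)$, while full decorrelation gives $\Lambda_{\mathcal M^c}(h)$.

The partial canonical correlation with a set $V$ of further curves is
$$\varrho(\mathcal A,V)=\sup\{\langle f,g\rangle_\omega:\ f\in\mathcal V_{\mathcal A},\ g\in\mathcal H_{\mathcal A\cup V},\ \|f\|_\omega\le1,\ \|g\|_\omega\le1\}.$$
We write $\bar\varrho(p)=\max_{|V|\le p}\varrho(\mathcal S_1,V)$.

### 2.2 Parameter estimation

Let $k_0$ and $k$ bound the numbers of strong and weak effects. Define $D_n$ as in the abstract, with $D_n=0$ if $k=0$, and put
$$\ell=K+N_0+\log d,\qquad L=K+q+(m+k_0)N_0+k\ell .$$
For a slowly vanishing sequence $\tau=\tau_n$, set aside five folds $I_1,\dots,I_5$ of size $n_1=\lceil\tau n\rceil$. The main fold $I_0$ contains the remaining $n_0\sim n$ observations.

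Using $I_1$, multiply each of $x,w_0,w_j$ by the inverse square root of its empirical second-moment matrix. We keep the same symbols, and $\gamma$ in (1) now refers to these coordinates. For $\mathcal U\subseteq\mathcal M^c$, consider the group lasso criterion
$$\mathbb E_I\Big\{\psi\Big(\int t^TU+v^Tw\Big)-Yv^Tw\Big\}+\lambda\sum_{j\in\mathcal M^c\setminus\mathcal U}\|v_j\|_2,\qquad\lambda=\tau^{-1}\sqrt{\ell/n_1}.\tag{2}$$

First minimize (2) on $I_2$ with $\mathcal U=\emptyset$. Let $\hat{\mathcal S}\subseteq\mathcal M^c$ collect the blocks whose norm exceeds $b_n/2$. Then minimize (2) on $I_3$ with $\mathcal U=\hat{\mathcal S}$. Keep the blocks in $\{0\}\cup\hat{\mathcal S}$ and the $k$ largest other blocks, and set the rest to zero. Call the result $\hat\gamma$, and put $\hat\eta=\int t^TU+\hat\gamma^Tw$ and $\hat\omega=\psi''(\hat\eta)$.

### 2.3 Computational algorithm

For a set $\mathcal A$, regress $x$ on $w_{\{0\}\cup\mathcal A}$ in $I_0$ by least squares with weights $\hat\omega$. With residual $\hat v_{\mathcal A}$, define
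$$\hat{\mathcal I}_{\mathcal A}=\mathbb E_{I_0}\hat\omega\hat v_{\mathcal A}\hat v_{\mathcal A}^T,\qquad a_{\mathcal A}=\hat{\mathcal I}_{\mathcal A}^{-1/2}\hat v_{\mathcal A},\qquad\Gamma_V(\mathcal A)=\mathbb E_{I_0}\hat\omega\,a_{\mathcal A}w_V^T .$$
In the following steps, $V,V',W$ range over subsets of $\mathcal M^c$ with at most $2k$ elements. If $k=0$, skip the steps and take $\hat{\mathcal A}=\hat{\mathcal S}$ and $\hat W=\emptyset$.

**Step 1: adjust for highly correlated curves.** Put $\vartheta=\tau^4k/D_n$ and start from $\mathcal A=\hat{\mathcal S}$. While some $V$ satisfies $\|\Gamma_V(\mathcal A)\|_2^2>\vartheta$, replace $\mathcal A$ by $\mathcal A\cup V$. Call the final set $\hat{\mathcal A}$, and write $\Gamma_V=\Gamma_V(\hat{\mathcal A})$. Let $J$ consist of the $\lceil n/\ell\rceil$ indices in $\mathcal M^c\setminus\hat{\mathcal A}$ with the largest $\|\Gamma_j\|_F$, or of all of them if there are fewer.

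**Step 2: debias the nuisance estimate.** Separately for $I=I_4$ and $I=I_5$, choose vectors $g_i$, $i\in I$, of the same length as $w$, that minimize
$$\max_V\|\mathbb E_Ig_Vg_V^T\|_2^{1/2}+\sqrt{n_1/L}\,\max_{V,V'}\big\|(\mathbb E_I\hat\omega gw^T-\mathbf I)_{V,\{0\}\cup\hat{\mathcal S}\cup V'}\big\|_2 .\tag{3}$$
Put
$$\hat\delta=\sqrt{n_0}\,\mathbb E_Ig\{Y-\psi'(\hat\eta)\},\qquad\hat\sigma_V=\frac{n_0}{n_1}\mathbb E_I\hat\omega\|\Gamma_Vg_V\|_2^2,\qquad Q_V=\|\Gamma_V\hat\delta_V\|_2^2-\hat\sigma_V .$$
Superscripts $(4)$ and $(5)$ indicate the fold.

**Step 3: find the curves that jointly bias the score.** Let $\hat W\subseteq J$ minimize $\max_{V\subseteq J\setminus W}Q_V^{(4)}$ over $W\subseteq J$.

### 2.4 Test statistic

With $a=a_{\hat{\mathcal A}}$ and $\xi=\sqrt{n_0}\,\mathbb E_{I_0}a\{Y-\psi'(\hat\eta)\}$, define
$$T=\big\|\xi-\Gamma_{\hat W}\hat\delta^{(5)}_{\hat W}\big\|_2^2-\hat\sigma^{(5)}_{\hat W}.$$
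Terms indexed by the empty set are zero, and $T=0$ if a required inverse or minimizer does not exist. The test rejects when $T$ exceeds the $1-\alpha$ quantile of $\chi^2_K$.

## 3 Theoretical properties

We first bound the estimation error, then derive the law of $T$, and finally show that the order of $D_n$ cannot be improved.

### 3.1 Conditions

The function $\psi$ and the constant $C_0\ge1$ are fixed. Everything else may depend on $n$.

**(C1)** $0<\psi''\le C_0$ and $|\psi'''|\le C_0$ on $\mathbb R$.

**(C2)** $\|f\|_{\psi_2}\le C_0\|f\|$ for all $f\in\mathcal H$.

**(C3)** Whenever $u_j\in\mathcal H_j$ for $j\in\{x,0\}\cup\mathcal M^c$,
$$C_0^{-1}\sum_j\|u_j\|^2\le\Big\|\sum_ju_j\Big\|^2\le C_0\sum_j\|u_j\|^2 .$$

**(C4)** The parameter belongs to the class $\mathcal P_n$ defined by $\|\eta\|\le C_0$, $|\mathcal S_1|\le k_0$, $|\mathcal S\setminus\mathcal S_1|\le k$ and $n\|f_{\rm a}\|^2\le e_n\sqrt K$, for a given sequence $e_n\to0$.

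**(C5)** $K\ge n^{1/C_0}$, and
$$\Delta_n=\frac{L(L+K\log n+\sqrt Kk\ell+k^2)+(k_0+1)\ell}{n}+\frac{L+k_0\ell}{nb_n^2}\to0 .$$
Moreover, $\tau\to0$ so slowly that $\tau^{-p}\Delta_n\to0$ for every fixed $p$.

One may take $\tau=1/\log(1/\Delta_n)$, or any sequence that vanishes more slowly. The choice $b_n=\infty$, $k_0=0$ imposes no signal strength at all. If the $\beta_j$ lie in a Hölder ball of order $\nu$ and $E\int X_j^2\le C$, splines of sufficient order give $\|f_{\rm a}\|\le C(m+k_0+k)N_0^{-\nu}$. No smoothness of $h$ is required.

**Remark 1.** Jin and Jiang (2024) also let $N$ grow as a power of $n$. They bound $\psi''$ away from zero, which excludes the logistic model. Our (C2) and (C3) are blockwise standardized forms of their tail and eigenvalue conditions, and some such change is necessary. B-splines with quasi-uniform knots satisfy $\sum_lB_l=1$ and $\int B_l\le C/N$. Hence Cauchy–Schwarz gives
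$$N\sum_lE\Big(\int X_jB_l\Big)^2\le CE\int X_j^2 .$$
Under their tail condition, the smallest eigenvalue in their (C5) is therefore $O(1/N)$ and cannot stay bounded away from zero.

### 3.2 Consistency and limiting distribution

A sequence of parameter points is called *local* if $n\|f_h\|^2=O(\sqrt K)$. This covers the null hypothesis and the scale on which a chi-square test has limiting power between $\alpha$ and $1$. The results hold along every such sequence. They are therefore uniform over $\mathcal P_n\cap\{n\|f_h\|^2\le C\sqrt K\}$.

**Theorem 1.** *Under (C1)–(C5), along every local sequence, with probability tending to one,*
$$\mathcal S_1\subseteq\hat{\mathcal S}\subseteq\mathcal S,\qquad\|\hat\gamma-\gamma\|_2^2\le4\tau^{-5}L/n .$$

We call the problem *separable* if $r=1$, $B_0=B$, and
$$E\{\omega X_j(s)X_l(s')\}=\Sigma_{jl}\,\mathcal G(s,s'),\qquad E\{\omega ZX_j(s)\}=0$$
for some matrix $\Sigma$ and kernel $\mathcal G$. Suppose, for example, that the curves are centered, independent of $Z$, and have a separable covariance. These identities then hold at every parameter point of the linear model. For other links they hold whenever $\eta$ depends only on $Z$.

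Let $\mathcal F$ be generated by all the covariates and by the responses in $I_1,\dots,I_4$.

**Theorem 2.** *Assume (C1)–(C5), and consider any local sequence.*

*(a) We have*
$$\sup_y\big|\Pr(T\le y\mid\mathcal F)-F_{K,\Lambda_{\hat{\mathcal A}}(h)}(y)\big|\to0\quad\text{in probability}.$$
*In particular, the rejection probability tends to $\alpha$ uniformly over the null points of $\mathcal P_n$.*

*(b) If $k=0$, or if $(D_n/k)\bar\varrho(k)^2=o(\tau^4)$, then*
$$\sup_y\big|\Pr(T\le y)-F_{K,\Lambda_{\mathcal S}(h)}(y)\big|\to0 .\tag{4}$$
*A sufficient condition is $D_n\bar\varrho(1)^2=o(\tau^4)$.*

*(c) If the problem is separable, then $|\hat{\mathcal A}\setminus\mathcal S_1|\le\tau^{-5}D_n$ with probability tending to one. If also $\bar\varrho(D_n)^2=o(\tau^5)$, then (4) holds.*

Since $\tau$ may vanish arbitrarily slowly, part (b) covers every class on which $D_n\bar\varrho(1)^2\to0$ uniformly. The weak effects need not be identified. It is enough to remove their joint contribution to the score up to $o(K^{1/4})$.

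### 3.3 Optimality

Call a test *valid* if the upper limit of its largest null rejection probability over $\mathcal P_n$ is at most $\alpha$. A *reference point* is a null point $\eta^0$ of $\mathcal P_n$ with $f_{\rm a}=0$, $\|\eta^0\|\le C_0/2$, no weak effects, and strong effects of norm at least $2b_n$.

In this subsection all population quantities use $\omega=\psi''(\eta^0)$. Tests may depend on $\eta^0$ and on the covariate distribution. Recall that a chi-square test with noncentrality $\sigma\sqrt{2K}$ has limiting power $\Phi(\sigma-z_\alpha)$.

A test has *oracle power* if, for every $\sigma>0$, its power is at least $\Phi(\sigma-z_\alpha)-o(1)$ uniformly over the linear predictors $\eta^0+u$ with
$$u\in\mathcal V_{\mathcal S_1},\qquad n\|u\|_\omega^2=\sigma\sqrt{2K}.$$
These alternatives have no weak effects, and their oracle noncentrality is $\sigma\sqrt{2K}$.

**Theorem 3.** *Assume (C1)–(C5) and $k\ge1$, and let the problem be separable at a reference point.*

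*(a) Let $\mathcal A\supseteq\mathcal S_1$ satisfy $|\mathcal A\setminus\mathcal S_1|=o(D_n)$, and let $\sigma>0$. For every valid test there is a local sequence in $\mathcal P_n$, with $h$ in the span of $B$ and $\Lambda_{\mathcal A}(h)=\sigma\sqrt{2K}$, along which the power is at most $\Phi(\sigma-z_\alpha)+o(1)$.*

*(b) A valid test with oracle power exists if and only if $\bar\varrho(D_n)\to0$.*

## 4 An example

Consider the Gaussian linear model with $q=k_0=0$ and $b_n=\infty$, and test $\beta_1=t$ using $B_0=B$. Let $X_*,X_2,\dots,X_d$ be independent Brownian motions. For fixed $\pi\in(0,1)$ and $R<d$, put
$$X_1=\sqrt{1-\pi}\,X_*+\sqrt{\pi/R}\,\sum_{j=2}^{R+1}X_j .$$
This describes a signal from one region that is contaminated by $R$ others. The problem is separable, (C1)–(C3) hold, and $\bar\varrho(p)^2=\pi\min(\lfloor p\rfloor/R,1)$. For $h$ in the span of $B$, the theorems give three conclusions.

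- If $R/D_n\to\infty$ and $\tau$ vanishes slowly enough, $T$ has noncentrality $n\|f_h\|^2$ uniformly. Full decorrelation gives only $(1-\pi)n\|f_h\|^2$.
- If $R=O(D_n)$, no valid test has oracle power. Since $\bar\varrho(1)^2=\pi/R$, the order $1/D_n$ in Theorem 2(b) is sharp.
- If $R=o(D_n)$, the best noncentrality that can be guaranteed is $(1-\pi)n\|f_h\|^2$, and $T$ guarantees it.

For instance, $N\asymp n^{1/4}$, $k\asymp n^{1/8}$ and $\log d\le n^{1/4}$ satisfy (C5). The transition then occurs at $R\asymp n^{3/16}\sqrt{\log n}$, which is polynomially smaller than $k^2\asymp n^{1/4}$.

## 5 Conclusion and discussion

The oracle chi-square limit for linear hypotheses on functional coefficients does not require consistent selection. It can be attained whenever the remaining curves are weakly enough correlated with the tested ones, and $D_n$ gives the exact order of this requirement.

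The results have several limitations.

- The bounds $k$ and $b_n$ are inputs, and only local alternatives are analysed.
- Condition (C5) includes $L=o(\sqrt n)$, a restriction that does not appear in the statement of Jin and Jiang.
- The sufficient condition holds for general designs, but the design-by-design characterization is proved only for separable problems.
- The subset searches involve $d^{O(k)}$ sets. The connection with sparse principal components suggests that a polynomial-time test may not reach $D_n$ when $k$ grows. We have not proved this.

## Appendix A: Some useful lemmas

Write $\varepsilon=Y-\psi'(\eta)$ and $\Psi(\eta,u)=\psi(\eta+u)-\psi(\eta)-\psi'(\eta)u$. Given the covariates, $Ee^{y\varepsilon}=e^{\Psi(\eta,y)}\le e^{C_0y^2/2}$, so $\varepsilon$ is sub-Gaussian.

By (C2) and the Paley–Zygmund and Markov inequalities, all $f,\eta'\in\mathcal H$ with $\|\eta'\|\le2C_0$ satisfy
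$$\Pr(|\eta'|\le C,\ |f|\ge\|f\|/2)\ge c,\qquad\text{and hence}\qquad E\psi''(\eta')f^2\asymp\|f\|^2 .\tag{5}$$

**Lemma 1.** *(a) Let $(a_i,b_i)\in\mathbb R^p\times\mathbb R^{p'}$, $i\le n$, be i.i.d., with all projections on unit vectors having $\psi_2$-norm at most $C$. For $z\ge1$ and $y=(p+p'+z)/n$, with probability at least $1-2e^{-z}$,*
$$\Big\|n^{-1}\sum_ia_ib_i^T-Ea_1b_1^T\Big\|_2\le C(\sqrt y+y).$$

*(b) Let $\varepsilon$ have independent centered coordinates with $\psi_2$-norm at most $C$. For any matrix $M$, with probability at least $1-2e^{-z}$,*
$$|\varepsilon^TM\varepsilon-E\varepsilon^TM\varepsilon|\le C(\sqrt z\|M\|_F+z\|M\|_2).$$

Part (a) is Bernstein's inequality applied on $1/4$-nets of the two unit spheres (Vershynin, 2018, Sections 2.8 and 4.4). Part (b) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**Lemma 2.** *Under (C1)–(C4), for disjoint sets $V_i$ and for $\mathcal A\supseteq\mathcal S_1$,*
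$$\varrho(\mathcal S_1,\textstyle\bigcup_iV_i)^2\le C\sum_i\varrho(\mathcal S_1,V_i)^2,\qquad\varrho(\mathcal A,V)\le\varrho(\mathcal S_1,\mathcal A\cup V),$$
$$|\Lambda_{\mathcal A}(h)-\Lambda_{\mathcal S_1}(h)|\le C\varrho(\mathcal S_1,\mathcal A)\,n\|f_h\|^2 .$$

*Proof.* For the first claim, split $g$ into its part in $\mathcal H_{\mathcal S_1}$ and its parts $g_i$ on $V_i\setminus\mathcal S_1$. By (C3) and (5), $\sum_i\|g_i\|_\omega^2\le C\|g\|_\omega^2$, and Cauchy–Schwarz applies.

The second claim follows from the identity
$$1-\varrho(\mathcal A,V)^2=\min_{0\ne f\in\mathcal H_x}\frac{{\rm dist}^2(f,\mathcal H_{\mathcal A\cup V})}{{\rm dist}^2(f,\mathcal H_{\mathcal A})}.\tag{6}$$

For the third, $\mathcal V_{\mathcal A}=(\mathbf I-\Pi_{\mathcal H_{\mathcal A}})\mathcal V_{\mathcal S_1}$, and both spaces have dimension $K$. Every unit vector of $\mathcal V_{\mathcal S_1}$ is within $\varrho(\mathcal S_1,\mathcal A)$ of $\mathcal V_{\mathcal A}$. The two projections therefore differ by at most this amount in operator norm. ∎

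**Lemma 3.** *Let $K\to\infty$. Let the $\varepsilon_i$ be independent, centered and uniformly sub-Gaussian, with variances $\omega_i$. Suppose that $b_i,\mu\in\mathbb R^K$ satisfy*
$$\Big\|\sum_ib_ib_i^T\Big\|_2\le C,\quad\max_i\|b_i\|_2\to0,\quad\Big\|\sum_i\omega_ib_ib_i^T-\mathbf I\Big\|_F\to0,\quad\|\mu\|_2^2=o(K).$$
*Then $(\|\mu+\sum_ib_i\varepsilon_i\|_2^2-K-\|\mu\|_2^2)/\sqrt{2K}\to N(0,1)$.*

*Proof.* The cross term has variance $O(\|\mu\|_2^2)$, so we may take $\mu=0$. Let $\varphi$ have three bounded derivatives, and replace the $\varepsilon_i$ one at a time by normal variables with the same variances. At step $i$, let $S$ be the sum of the other terms. The third derivative of $y\mapsto\varphi\{(\|S+b_iy\|_2^2-K)/\sqrt{2K}\}$ is bounded by
$$C(v^3K^{-3/2}+v\|b_i\|_2^2K^{-1}),\qquad v=|b_i^TS|+|y|\|b_i\|_2^2 .$$
Since $\|b_i^TS\|_{\psi_2}\le C\|b_i\|_2$, the total error is at most $C\sum_i\|b_i\|_2^3/K\le C\max_i\|b_i\|_2$.

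After the replacement, the squared norm is distributed as $z^TMz$, with $z$ standard normal and $M=\sum_i\omega_ib_ib_i^T$. Finally, $E|z^T(M-\mathbf I)z|\le\sqrt K\|M-\mathbf I\|_F=o(\sqrt K)$. ∎

The next lemma is a form of the second moment method. Let $P_u$ be the law of the sample with linear predictor $\eta^0+u$, and take $\omega=\psi''(\eta^0)$. For a $K$-dimensional space $\mathcal V\subset\mathcal H$ with orthonormal basis vector $a$, put
$$Z_n=\Big(\Big\|n^{-1/2}\sum_ia_i\{Y_i-\psi'(\eta_i^0)\}\Big\|_2^2-K\Big)\Big/\sqrt{2K},\qquad\phi^*=1(Z_n>z_\alpha).$$

**Lemma 4.** *Assume (C1), (C2), (C5) and $\|\eta^0\|\le C_0$. Let $u\in\mathcal H$ have a finitely supported prior on which, uniformly, $n\|u\|^4\to0$ and $n\|\Pi_{\mathcal V}u\|_\omega^2/\sqrt{2K}\to\sigma>0$. Let $\bar P$ be the mixture of the $P_u$, and put $m_n=E\exp(n\langle u,u'\rangle_\omega)$, where $u'$ is an independent copy of $u$.*

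*(a) $E_0\phi^*\to\alpha$ and $\bar E\phi^*\to\Phi(\sigma-z_\alpha)$.*

*(b) If $m_n=O(1)$, then $d\bar P/dP_0$ is uniformly integrable under $P_0$.*

*(c) If $m_n\le e^{\sigma^2}+o(1)$, every test with $E_0\phi\le\alpha+o(1)$ satisfies $\bar E\phi\le\Phi(\sigma-z_\alpha)+o(1)$. Asymptotic equality implies $E_0|\phi-\phi^*|\to0$.*

*Proof.* (a) Work under $P_u$ and condition on the covariates. The conditional mean of the vector in $Z_n$ is
$$\sqrt nE(\omega au)+O(\sqrt n\|u\|^2)+O_p(\sqrt K\|u\|).$$
By Lemma 1(a), its conditional covariance is within $\sqrt K\,O_p(\sqrt{K/n}+\|u\|)$ of $\mathbf I$ in Frobenius norm. All these errors vanish because $K=o(\sqrt n)$. Lemma 1(a) also gives $\|n^{-1}\sum_ia_ia_i^T\|_2\le C$ and $\max_i\|a_i\|_2^2\le CK$ with probability tending to one. Lemma 3 now shows that $Z_n\to N(\sigma,1)$ under $\bar P$ and $Z_n\to N(0,1)$ under $P_0$.

(b) Put $\varepsilon=Y-\psi'(\eta^0)$. The likelihood ratio for one observation is $l=\exp\{u\varepsilon-\Psi(\eta^0,u)\}$. Let $l_+=(1+u\varepsilon)_+$, so that
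$$E_0|l_+-(1+u\varepsilon)|\le E_0(u\varepsilon)^4\le C\|u\|^4 .$$
On $\{|u\varepsilon|\le1/2\}$ we have $|\sqrt l-\sqrt{l_+}|\le Cu^2(1+\varepsilon^2)$. On the complement, $(\sqrt l-\sqrt{l_+})^2\le l+l_+$. The integral of $l+l_+$ over the complement is at most $C\|u\|^4$, by the fourth moments of $u\varepsilon$ under $P_u$ and $P_0$.

Thus the density $l_+/E_0l_+$ is within $C\|u\|^4$ of $l$ in squared Hellinger distance, and within $C\|u\|^4$ of $1+u\varepsilon$ in $L^1$. Tensorize the first bound and telescope the product for the second. With $\mathcal L=E_u\prod_i(1+u_i\varepsilon_i)$, where $E_u$ averages over the prior, this gives
$$E_0|d\bar P/dP_0-\mathcal L|\to0,\qquad E_0\mathcal L^2=E(1+\langle u,u'\rangle_\omega)^n\le m_n .$$
Part (b) follows.

(c) Put $\varphi(z)=e^{\sigma z-\sigma^2/2}$ and $\varphi_M=\min(\varphi,M)$. Expanding the square and using the two normal limits from (a) gives
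$$\limsup E_0\{\mathcal L-\varphi_M(Z_n)\}^2\le\int(\varphi-\varphi_M)^2\,d\Phi .$$
Letting $M\to\infty$ shows that $d\bar P/dP_0=\varphi(Z_n)+o_p(1)$. By uniform integrability and $E_0(\phi^*-\phi)\ge-o(1)$,
$$\bar E(\phi^*-\phi)\ge E_0\big\{|\phi^*-\phi|\,|d\bar P/dP_0-\varphi(z_\alpha)|\big\}-o(1).$$
Both claims follow, because the limit law of the likelihood ratio is continuous. ∎

The last lemma replaces a vector with about $D_n$ entries by a random $k$-sparse one. It combines Maurey's sampling idea with a sparse Hanson–Wright bound in the spirit of Zhou (2019). We need an additional logarithmic gain, so we give a direct proof.

**Lemma 5.** *Assume (C5) and $k\to\infty$. Let $1/\log k\le\epsilon\le1$ and $|V|\le\epsilon D_n$. Let $y,b_1,b_2\in\mathbb R^V$ and a symmetric matrix $M$ have $\|\cdot\|_2$-norms at most a constant $C_1\ge1$. Then there is a finitely supported random vector $\zeta$ with the following properties.*

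*(i) Surely, $y+\zeta$ has at most $k$ nonzero entries, $\|\zeta\|_\infty\le1$ and $\|\zeta\|_2^2\le Ck$. Also $|b_1^T\zeta|+|b_2^T\zeta|\to0$ uniformly.*

*(ii) For an independent copy $\zeta'$, put $\Omega=\zeta^TM\zeta'$ and $\Xi=\min(\Omega^2,\sqrt K|\Omega|)$. Then $\Pr(\Xi>z)\le Ce^{-cz/\epsilon}$ for all $z>0$.*

*Proof.* Put $\mu=k^2/(9C_1^2\epsilon D_n)$. Since $K\ge k^{1/C_0}$, we have $k^c\le\mu\le C\sqrt{k\log k}$. Let $p_j=\sqrt\mu|y_j|$ and $p_0=\mu^{-1/4}$.

If $p_j>p_0$, set $\zeta_j=0$. There are at most $C\mu^{3/2}=o(k)$ such indices. For the others, set
$$\zeta_j=\mu^{-1/2}{\rm sign}(y_j)(\xi_j-p_j),$$
with independent Bernoulli$(p_j)$ variables $\xi_j$. We have $\sum_jp_j\le C_1\sqrt{\mu|V|}\le k/3$ and ${\rm var}(b_l^T\zeta)\le C/\mu$. Hence the event
$$\mathcal E=\Big\{\sum_j\xi_j\le k/2,\ \ |b_1^T\zeta|+|b_2^T\zeta|\le\mu^{-1/4}\Big\}$$
has probability tending to one. On $\mathcal E$, property (i) holds and $\|\zeta\|_2^2\le Ck/\mu$. We first bound $\Omega$ without conditioning.

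By Jensen's inequality, replacing each $\xi_j-p_j$ by the difference of two independent copies of $\xi_j$ can only increase $Ee^{t\Omega}$. This difference has the law of a product $\chi_j\kappa_j$ of independent variables. Here $\chi_j$ is Bernoulli with mean at most $p_j/p_0$, and $\kappa_j$ equals $1$ or $-1$ with probability $p_0$ each and is zero otherwise. Treating $|v|\le\frac12\log(1/p_0)$ and its complement separately gives
$$Ee^{v\kappa_j}=1+2p_0(\cosh v-1)\le\exp(Cv^2/\log\mu).$$

We may therefore replace $\mu^{-1/2}\kappa_j$ by centered normal variables of variance $s^2=C/(\mu\log\mu)$, first in $\zeta$ and then in $\zeta'$. For independent standard normal vectors $z,z'$ and $\|F\|_2^2\le1/2$,
$$Ee^{z^TFz'}=\det(\mathbf I-F^TF)^{-1/2}\le e^{\|F\|_F^2}.$$
It follows that, for $|t|\le c\mu\log\mu$,
$$Ee^{t\Omega}\le E\exp\Big(t^2s^4\sum_{j,l}\chi_j\chi_l'M_{jl}^2\Big)\le\exp\Big(\frac{4t^2s^4}{p_0^2}\sum_{j,l}p_jp_lM_{jl}^2\Big)\le\exp(Ct^2/\sqrt\mu).$$
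The second inequality integrates out $\chi$ and then $\chi'$, using $e^v-1\le2v$ on $[0,1]$. The second and third use that the row and column sums of $(M_{jl}^2)$ are at most $C_1^2$. Chernoff's bound now gives
$$\Pr(|\Omega|>z)\le2\exp\{-c\min(\sqrt\mu z^2,\ z\mu\log\mu)\}.$$

Now condition both copies on $\mathcal E$. This changes the tail bound by a bounded factor and ensures $|\Omega|\le Ck/\mu$. If the first term of $D_n$ is the larger one, then $\mu^2\log\mu\ge ck/\epsilon^2$. Otherwise $\mu\log\mu\ge c\sqrt K/\epsilon$. In both cases $\min(k/\mu,\sqrt K)\le C\epsilon\mu\log\mu$, so
$$\Xi\le\min(\Omega^2,\ C\epsilon|\Omega|\mu\log\mu).$$
Since $\sqrt\mu\ge1/\epsilon$ for large $n$, (ii) follows. ∎

## Appendix B: Main proofs

### Proof of Theorem 1

By Lemma 1(a) and a union bound, with probability tending to one, every standardized block has a second-moment matrix with eigenvalues in $[1/2,2]$. Condition on $I_1$ and on this event. By (C3), the second-moment matrix of $(x,w)$ has eigenvalues in $[c,C]$.

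The rest is a standard restricted convexity argument (cf. Negahban et al., 2012). Fix $\mathcal U\subseteq\mathcal S$ and a number
$$p\ge K+\dim w_{\{0\}\cup\mathcal U}+|\mathcal S\setminus\mathcal U|\ell$$
such that $\rho=\tau^{-2}\sqrt{p/n_1}\to0$. Consider the compact convex set
$$\mathcal K=\Big\{v:\ \|v\|_2\le\rho,\ \ \lambda\sum_{j\in\mathcal M^c\setminus\mathcal S}\|v_j\|_2\le\rho^2\Big\}.$$
For any multiplier $\zeta$ with bounded $\psi_2$-norm, Lemma 1(a) and a union bound over blocks give
$$E\sup_{\mathcal K}|(\mathbb E_I-E)\zeta v^Tw|\le\frac C{\sqrt{n_1}}\sup_{\mathcal K}\Big(\sqrt p\|v_{\{0\}\cup\mathcal U}\|_2+\sqrt\ell\sum_{j\in\mathcal M^c\setminus\mathcal U}\|v_j\|_2\Big)\le C\tau\rho^2 .\tag{7}$$

Let $\eta^*=\eta-f_h-f_{\rm a}$. The increase of (2) from $\gamma$ to $\gamma+v$ is the sum of three terms, which we bound uniformly on $\mathcal K$.

- The linear term is $-\mathbb E_I\{Y-\psi'(\eta^*)\}v^Tw$. It is $O_p(\tau\rho^2)$, by (7) and $\|f_h+f_{\rm a}\|\le C\sqrt{K/n}$.
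- The change in the penalty is at least $\lambda\sum_{j\in\mathcal M^c\setminus\mathcal S}\|v_j\|_2-\tau\rho^2$.
- The curvature term satisfies
$$\mathbb E_I\Psi(\eta^*,v^Tw)\ge c\,\mathbb E_I1(|\eta^*|\le C)\min\{(v^Tw)^2,\rho^2\}.$$
The mean of the right side is at least $c\|v\|_2^2$ by (5). The map $y\mapsto\min(y^2,\rho^2)$ is $2\rho$-Lipschitz, so symmetrization, contraction and (7) bound the deviation from the mean by $O_p(\tau\rho^3)$.

On the boundary of $\mathcal K$ the increase is thus at least $c\rho^2-o_p(\rho^2)$. By convexity, with probability tending to one, minimizers exist and all lie within $\rho$ of $\gamma$.

For the first fit take $p=L+k_0\ell$. Then $\rho=o(b_n)$ by (C5), while strong blocks satisfy $\|\gamma_j\|_2\ge b_n/\sqrt2$. Hence $\mathcal S_1\subseteq\hat{\mathcal S}\subseteq\mathcal S$.

For the second fit, condition on $I_2$ and take $p=L$. The truncation returns a nearest point of a set that contains $\gamma$, so it at most doubles the error. ∎

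### Proof of Theorem 2

Condition on $I_1,I_2,I_3$ and on the events of the preceding proof. Put
$$\delta=\sqrt{n_0}(\gamma-\hat\gamma),\qquad u=\eta-\hat\eta=f_h+f_{\rm a}+\delta^Tw/\sqrt{n_0}.$$
The vector $\delta$ has at most $2k$ nonzero blocks outside $\{0\}\cup\hat{\mathcal S}$, and $\|\delta\|_2^2+n\|u\|^2\le C\tau^{-5}L$. On each of the folds $I=I_0,I_4,I_5$, (C1), (C2) and (C5) give
$$Y_i-\psi'(\hat\eta_i)=\varepsilon_i+\hat\omega_iu_i+O(u_i^2),\qquad n\mathbb E_Iu^4=o_p(1),\qquad\sqrt K\max_{i\in I}|u_i|=o_p(1).\tag{8}$$
The remainder $O(u_i^2)$ depends only on the covariates.

If $k=0$, only Steps 1 and 5 below are needed. For $k\ge1$ put $\Theta=D_n/k$, so that $\vartheta=\tau^4/\Theta$. Then
$$1\le\Theta\le Ck,\qquad k\log n\le C\Theta\sqrt K .\tag{9}$$
For the last bound, use $\log n\le C_0\log K$. If $K\le k^2$, then $\log K\le2\log k$. Otherwise $k\log K/\sqrt K\le\sqrt k\,K^{-1/4}\log K\le C\sqrt k$.

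**Step 1: empirical inner products.** Put $\langle f,g\rangle_0=\mathbb E_{I_0}\hat\omega fg$ and
$$\kappa(p)=\{(\tau^{-5}L+p\ell)/n\}^{1/2},\qquad p_*=\tau^{-5}KD_n .$$
Since $p_*\ell\le C\tau^{-5}L^2$, we have $\kappa(p_*)\to0$. By (C1) and (C2), $|E(\hat\omega-\omega)fg|\le C\|u\|\|f\|\|g\|$.

Apply Lemma 1(a) with a union bound over at most $(d+1)^p$ sets, for each $p\in\{2k,\tau^{-5}D_n,p_*\}$. With probability tending to one, for all $|V|\le p$ and all $f,g\in\mathbb Rf_h+\mathcal H_x+\mathcal H_{\hat{\mathcal S}\cup V}$,
$$|\langle f,g\rangle_0-\langle f,g\rangle_\omega|\le C\kappa(p)\|f\|\|g\|,\tag{10}$$
$$\mathbb E_{I_0}f^2\le C\|f\|^2,\qquad\max_{i\in I_0}f_i^2\le Cn\kappa(p)^2\|f\|^2 .\tag{11}$$
The last bound applies Lemma 1(a) to each observation separately.

In the same way, $\|\mathbb E_{I_0}w_{J'}w_{J'}^T\|_2\le C$ for all $J'\subseteq\mathcal M^c$ with $|J'|\le\lceil n/\ell\rceil$. We work on these events.

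**Step 2: the adjustment set.** As long as at most $p_*$ curves have been added, the eigenvalues of $\hat{\mathcal I}_{\mathcal A}$ lie in $[c,C]$, by (C3), (5) and (10). If $\|\Gamma_V(\mathcal A)\|_2^2>\vartheta$, some unit combination of the coordinates of $a_{\mathcal A}$ has an empirical projection on $\mathcal H_{\mathcal A\cup V}$ of squared length at least $c\vartheta$. Adding $V$ therefore multiplies $\det\hat{\mathcal I}_{\mathcal A}$ by at most $1-c\vartheta$. The loop thus stops within $CK/\vartheta$ rounds, having added at most $C\tau^{-4}KD_n=o(p_*)$ curves.

By the stopping rule, $\|\Gamma_V\|_2^2\le\vartheta$ for $|V|\le2k$. Cauchy–Schwarz gives $\|\Gamma_J\|_2\le C$, and hence $\sum_{j\in J}\|\Gamma_j\|_F^2\le CK$. Rank the blocks by decreasing Frobenius norm. Then
$$\|\Gamma_{(j)}\|_F^2\le CK/j\quad(j\le|J|),\qquad\max_{j\notin J}\|\Gamma_j\|_F^2\le CK\ell/n .\tag{12}$$

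**Step 3: the debiased estimates.** Fix $I=I_4$ or $I=I_5$. The matrix $E\hat\omega ww^T$ has eigenvalues in $[c,C]$. Take the candidate $g_i=(E\hat\omega ww^T)^{-1}w_i$ in (3). By Lemma 1(a) and a union bound over $(d+1)^{4k}$ pairs, its value is at most $C$ with probability tending to one. The same bound then holds for the minimizer.

Let $G$ have columns $\sqrt{n_0}\,g_i/n_1$. By (8), $\hat\delta=\delta+\tilde b+G\varepsilon$, where $G$ and $\tilde b$ do not involve the responses in $I$. Uniformly in $|V|\le2k$, we have $\|G_V\|_2^2\le C/\tau$ and
$$\|\tilde b_V\|_2\le C\sqrt{L/n_1}\,\|\delta\|_2+C\{n\mathbb E_I(f_h^2+f_{\rm a}^2+u^4)\}^{1/2}=O_p(K^{1/4}).$$
In particular, $\max_V\|\Gamma_V\tilde b_V\|_2=o_p(K^{1/4})$.

**Step 4: the subset search.** Condition also on all covariates. In this step $V\subseteq J$ and $|V|\le2k$. Put $F_V=\Gamma_VG_V$, so that $\|F_V\|_2^2\le C\vartheta/\tau$. We claim that
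$$\max_V\big|\|F_V\varepsilon\|_2^2-\hat\sigma_V\big|=o_p(\sqrt K).\tag{13}$$

First, by (8),
$$\big|E\|F_V\varepsilon\|_2^2-\hat\sigma_V\big|\le C\max_i|u_i|\,K\vartheta/\tau=o_p(\sqrt K).$$

We control the centered form by chaining. Let $j_0=\lceil ek/\vartheta\rceil$ and $j_l=j_0^{2^l}$. Let $V_l$ be the part of $V$ with rank at most $j_l$, and let $V_{-1}=\emptyset$. Then
$$\|F_V\varepsilon\|_2^2=\sum_{l\ge0}\varepsilon^TM_l\varepsilon,\qquad M_l=F_{V_l}^TF_{V_l}-F_{V_{l-1}}^TF_{V_{l-1}},$$
and the terms with $j_{l-1}\ge n$ vanish. We have $\|M_l\|_2\le C\vartheta/\tau$ and $\|M_0\|_F\le C\sqrt K\vartheta/\tau$. For $l\ge1$, (12) gives
$$\|M_l\|_F\le C\tau^{-1}\sqrt\vartheta\,\|\Gamma_{V_l\setminus V_{l-1}}\|_F\le C\tau^{-1}\vartheta\sqrt{Kj_0/j_{l-1}} .$$

As $V$ varies, $M_l$ takes at most $(j_l+1)^{2k}$ values. Apply Lemma 1(b) to each with $z=\tau^{-1}k\log j_l$. The total failure probability tends to zero. Moreover,
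$$\sum_{l\ge1}2^{l/2}\sqrt{j_0/j_{l-1}}\le C,\qquad\log j_0\le C\tau^{-1}\log(ek),\qquad\sum_l\log j_l\le C\log n,$$
where the last sum runs over $l=0$ and the levels with $j_{l-1}<n$. By (9), the deviations add up to at most
$$C\tau^{-2}\vartheta\{\sqrt{Kk\log(ek)}+k\log n\}\le C\tau^{-2}\vartheta\Theta\sqrt K=C\tau^2\sqrt K .$$
This proves (13).

Next let $y_V=\Gamma_V(\delta_V+\tilde b_V)$. A sub-Gaussian union bound over at most $(n+1)^{2k}$ sets shows that, with probability tending to one and for all $V$,
$$|y_V^TF_V\varepsilon|\le C\|y_V\|_2(\tau^{-1}\vartheta k\log n)^{1/2}\le C\tau^{3/2}K^{1/4}\|y_V\|_2 .$$
Together with (13) and Step 3, this gives, uniformly in $V$,
$$\tfrac12\|\Gamma_V\delta_V\|_2^2-o_p(\sqrt K)\le Q_V\le2\|\Gamma_V\delta_V\|_2^2+o_p(\sqrt K).\tag{14}$$

Let $W^*=\{j\in J:\delta_j\ne0\}$, which has at most $2k$ elements. By (14), the criterion defining $\hat W$ is $o_p(\sqrt K)$ at $W^*$, and therefore also at $\hat W$. Taking $V=W^*\setminus\hat W$ in (14) yields
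$$\|\Gamma_{W^*\setminus\hat W}\,\delta_{W^*\setminus\hat W}\|_2=o_p(K^{1/4}).\tag{15}$$

**Step 5: proof of (a).** We have $\Gamma_j=0$ for $j\in\{0\}\cup\hat{\mathcal A}$, and $\|\mathbb E_{I_0}aa^T\|_2\le C$ by (11). Thus (8) and (C4) give
$$\xi=n_0^{-1/2}\sum_{i\in I_0}a_i\varepsilon_i+\hat\mu+\sum_{j\in\mathcal M^c\setminus\hat{\mathcal A}}\Gamma_j\delta_j+o_p(K^{1/4}),\qquad\hat\mu=\sqrt{n_0}\,\mathbb E_{I_0}\hat\omega af_h .$$
By (12), the part of the last sum outside $J$ has squared norm at most $CkK\ell\|\delta\|_2^2/n$. This is $o(\sqrt K)$ by (C5). Combining this with (15) and Step 3, we obtain
$$\xi-\Gamma_{\hat W}\hat\delta^{(5)}_{\hat W}=\xi'-\nu,\qquad\xi'=n_0^{-1/2}\sum_{i\in I_0}a_i\varepsilon_i+\mu,\qquad\nu=F^{(5)}_{\hat W}\varepsilon^{(5)},$$
where $\mu$ is $\mathcal F$-measurable and $\|\mu-\hat\mu\|_2=o_p(K^{1/4})$.

The number $\|\hat\mu\|_2^2/n_0$ is the difference between the squared empirical distances from $f_h$ to $\mathcal H_{\hat{\mathcal A}}$ and to $\mathcal H_x+\mathcal H_{\hat{\mathcal A}}$. By (10), each is its population counterpart times $1+o(1)$. Hence $\|\mu\|_2^2=\Lambda_{\hat{\mathcal A}}(h)+o_p(\sqrt K)$.

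Given $\mathcal F$, the vectors $\xi'$ and $\nu$ are independent, and $E\{(\xi'^T\nu)^2\mid\mathcal F\}=O_p(K\vartheta/\tau)=o_p(K)$. With (13), this gives $T=\|\xi'\|_2^2+o_p(\sqrt K)$.

Finally, $\max_i\|a_i\|_2^2=o(n)$ by (11). Since $\mathbb E_{I_0}\hat\omega aa^T=\mathbf I$, (8) gives
$$\|\mathbb E_{I_0}\psi''(\eta)aa^T-\mathbf I\|_F\le C\sqrt K\max_i|u_i|=o_p(1).$$
By Lemma 3, the conditional law of $\{T-K-\Lambda_{\hat{\mathcal A}}(h)\}/\sqrt{2K}$ tends to $N(0,1)$ in probability. The variable $\{\chi^2(K,\Lambda)-K-\Lambda\}/\sqrt{2K}$ has the same limit when $\Lambda=O(\sqrt K)$. Pólya's theorem gives (a).

**Step 6: proof of (b) and (c).** For $k=0$ we have $\hat{\mathcal A}=\mathcal S$, so let $k\ge1$. Suppose that $\mathcal A\supseteq\hat{\mathcal S}$ and $|(\mathcal A\cup V)\setminus\hat{\mathcal S}|\le p$, with $p$ as in Step 1. Then
$$\|\Gamma_V(\mathcal A)\|_2\le C\{\varrho(\mathcal A,V)+\kappa(p)\}.\tag{16}$$
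To see this, write a unit combination of the coordinates of $a_{\mathcal A}$ as $f+g$, with $f\in\mathcal V_{\mathcal A}$ and $g\in\mathcal H_{\mathcal A}$. Both parts have bounded norm. Empirical orthogonality gives $\langle g,g\rangle_0=-\langle f,g\rangle_0$, so $\|g\|\le C\kappa(p)$ by (10). Applying (10) to the inner product of $f+g$ with a unit combination of $w_V$ proves (16).

For (b), (C5) gives $\kappa(2k)^2=o(\vartheta)$. By Lemma 2, $\varrho(\hat{\mathcal S},V)^2\le C\bar\varrho(k)^2=o(\vartheta)$ for $|V|\le2k$. Hence $\hat{\mathcal A}=\hat{\mathcal S}$. By Lemma 2 again, both $\Lambda_{\hat{\mathcal S}}(h)$ and $\Lambda_{\mathcal S}(h)$ equal $\Lambda_{\mathcal S_1}(h)+o(\sqrt K)$, which proves (4). The last assertion of (b) follows from $\bar\varrho(k)^2\le Ck\bar\varrho(1)^2$.

For (c), separability gives ${\rm dist}^2(f,\mathcal H_{\mathcal A})=\iota_{\mathcal A}\|f\|_\omega^2$ for all $f\in\mathcal H_x$, with a scalar $\iota_{\mathcal A}\in[c,1]$. By (9) and (C5),
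$$\Theta\,\kappa(\tau^{-5}D_n)^2\le C\tau^{-5}Lk^2/n=o(\tau^4).$$
So, while at most $\tau^{-5}D_n$ curves have been added, (6) and (16) show that each round multiplies $\iota_{\mathcal A}$ by at most $1-c\vartheta$. The loop therefore stops within $C/\vartheta$ rounds, and
$$|\hat{\mathcal A}\setminus\mathcal S_1|\le k+C\tau^{-4}D_n\le\tau^{-5}D_n .$$
Lemma 2 then gives $\varrho(\mathcal S_1,\hat{\mathcal A})^2\le C\tau^{-5}\bar\varrho(D_n)^2$, and (4) follows as in (b). ∎

**Remark 2.** The weight defining $\Lambda_{\mathcal A}$, $\varrho$ and separability enters this proof only through (5) and (10). Both remain true if that weight is $\psi''(\eta^0)$, for any $\eta^0\in\mathcal H$ with $n\|\eta-\eta^0\|^2=O(L)$. Theorem 2 therefore also holds with such a weight.

### Proof of Theorem 3

Here $K=N$. Rescale the curves outside $\mathcal M$ so that $\Sigma_{jj}=1$. Choose a basis $\tilde B$ of the span of $B$ that is orthonormal for the kernel $\mathcal G$. For $v\in\mathbb R^d$ and $\theta\in\mathbb R^K$, write $v\otimes\theta=\int(v^TX)(\theta^T\tilde B)$. Then
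$$\langle v\otimes\theta,v'\otimes\theta'\rangle_\omega=(v^T\Sigma v')(\theta^T\theta').$$
Consequently $\mathcal V_{\mathcal A}=\{v_{\mathcal A}\otimes\theta:\theta\in\mathbb R^K\}$, where $v_{\mathcal A}$ is supported on $\mathcal M\cup\mathcal A$, $v_{\mathcal A}^T\Sigma v_{\mathcal A}=1$, and $(\Sigma v_{\mathcal A})_{\mathcal A}=0$. By (C3) and (5), the norms of $\Sigma_{VV}$, $(v_{\mathcal A})_V$ and $(\Sigma v_{\mathcal A})_V$ are bounded for every $V\subseteq\mathcal M^c$.

All our priors have the form $u=n^{-1/2}v\otimes\theta$. The vector $\theta$ is independent of $v$ and has independent uniform signs, scaled so that $\|\theta\|_2^2=\sigma\sqrt{2K}$. Since $\cosh z\le\exp\min(z^2/2,|z|)$,
$$m_n\le E\exp\min\{\sigma^2(v^T\Sigma v')^2,\ \sigma\sqrt{2K}\,|v^T\Sigma v'|\}.\tag{17}$$
If $|v^T\Sigma v'|\le C+|\Omega|$, with $\Omega$ as in Lemma 5, the exponent in (17) is at most $C(\sigma+\sigma^2)(1+\Xi)$.

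In each case below, $v$ has at most $k$ nonzero entries outside $\mathcal M\cup\mathcal S_1$. Every component of $u$ in the decomposition (1) has norm $O(K^{1/4}/\sqrt n)=o(b_n)$, and $n\|u\|^2\le Ck\sqrt K=o(\sqrt n)$. Thus $\eta^0+u$ is a local point of $\mathcal P_n$, and $n\|u\|^4\to0$. By passing to subsequences, we may assume that $k$ is bounded or tends to infinity.

**Proof of (a).** Let $V=\mathcal A\setminus\mathcal S_1$. If $k$ is bounded, $V$ is eventually empty and we put $\zeta=0$. Otherwise apply Lemma 5 with $y=(v_{\mathcal A})_V$, $M=\Sigma_{VV}$ and $\epsilon=\max(|V|/D_n,1/\log k)\to0$.

Take $v=v_{\mathcal A}+\zeta$. Then
$$v_{\mathcal A}^T\Sigma v=1,\qquad v^T\Sigma v'=1+\Omega .$$
Every point of the prior has $\Lambda_{\mathcal A}(h)=n\|\Pi_{\mathcal V_{\mathcal A}}u\|_\omega^2=\sigma\sqrt{2K}$.

Since $\epsilon\to0$, Lemma 5(ii) shows that $\Omega\to0$ in probability and that the integrand in (17) is uniformly integrable. Hence $m_n\le e^{\sigma^2}+o(1)$. By Lemma 4(c), the average power is at most $\Phi(\sigma-z_\alpha)+o(1)$. The same bound then holds at some point of the prior.

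**Proof of (b).** If $\bar\varrho(D_n)\to0$, choose $\tau$ to vanish so slowly that $\bar\varrho(D_n)^2=o(\tau^5)$. By Theorem 2(a), Theorem 2(c) and Remark 2, our test is valid and has oracle power.

Conversely, let $\phi$ be valid and have oracle power. Put $v_0=v_{\mathcal S_1}$, and let $\phi^*$ be the test of Lemma 4 for $\mathcal V_{\mathcal S_1}$. For the prior with $v=v_0$, (17) gives $m_n\le e^{\sigma^2}$. Lemma 4(c) therefore yields
$$E_0|\phi-\phi^*|\to0 .\tag{18}$$

Suppose that, along a subsequence, $\varrho(\mathcal S_1,V)\ge c$ for some $V\subseteq\mathcal M^c\setminus\mathcal S_1$ with $|V|\le D_n$. If $k$ is bounded, Lemma 2 lets us take $|V|=1$. By (C3) and the orthogonality of $\mathcal V_{\mathcal S_1}$ to $\mathcal H_{\mathcal S_1}$, there is a vector $y$ supported on $V$ with $\|y\|_2\le C$ and $v_0^T\Sigma y=1$.

If $k$ is bounded, put $\zeta=0$. Otherwise apply Lemma 5 with $\epsilon=1$, $M=\Sigma_{VV}$, $b_1=(\Sigma v_0)_V$ and $b_2=(\Sigma y)_V$. Take $v=y+\zeta$. This vector vanishes on $\mathcal M$, so the prior is supported on null points of $\mathcal P_n$. Uniformly on its support,
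$$v_0^T\Sigma v\to1,\qquad|v^T\Sigma v'|\le C+|\Omega| .$$

For a small enough fixed $\sigma>0$, (17) and Lemma 5(ii) give $m_n=O(1)$. By Lemma 4(b) and (18), $\bar E|\phi-\phi^*|\to0$. Lemma 4(a) then gives
$$\bar E\phi\to\Phi(\sigma-z_\alpha)>\alpha .$$
Since $\bar P$ is a mixture of null distributions, this contradicts the validity of $\phi$. ∎

## References

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41, 1780–1815.

Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161, 781–815.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

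Collier, O. and Dalalyan, A. S. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electron. J. Stat.* 13. arXiv:1712.05495.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41, 838–869.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Jin, H. and Jiang, F. (2024). High dimensional test for functional covariates. arXiv:2405.08912.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 538–557.

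Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* 43, 1742–1773.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* 47, 2671–2703.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13. arXiv:1708.07986.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, J., Luo, S. and Zhang, J.-T. (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

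Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statist. Sinica* 31, 1101–1123.

Xue, K. and Zhang, R. (2026). Inference on large-scale generalized functional linear model. *Statist. Sinica* 36, 1521–1540.

Zhou, S. (2019). Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli* 25, 1603–1639.
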